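# Storage, Interference, and Rehearsal in Incremental Learning of Randomly Cued Sequences

Claude

*Autonomous unpublished manuscript*

Abstract—**Sequential training, in which a new sequence is learned and the old sequences it disturbs are retrained, is analyzed for arbitrary learners. A sequence consists of an infinitely long random cue and a continuation. Recall must be exact after every round, and storage is the entropy of the state kept between rounds. For uniformly random continuations and an average of $R$ retrainings per sequence, the least excess storage per sequence is proven to be $(1+o(1))\ln\ln(1/R)$ for small $R$. For large $R$ it lies between constant multiples of $1/R$ and $(\ln R)/R$. These bounds do not depend on the number $n$ of sequences, provided that $n$ is large enough. If only one retraining is expected in all, bounded excess takes $\Theta(\ln n)$ rehearsals per sequence on a data-independent schedule. A different law holds when all but a vanishing fraction of the sequences share one continuation. With $r$ retrainings per exception, the excess per exception is $(1+o(1))\ln(1/r)$ for small $r$, and $r^{-1/2}$, within a factor $O(\sqrt{\ln r})$, for large $r$.**

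## I. Introduction

A memory that keeps learning should use its storage well, and it should leave its earlier contents alone. The conflict between these demands has long been recognized in neural networks. Multilayer perceptrons share their weights among many patterns, and new training can destroy what they have learned [12], [15]. The usual remedies either separate the representations of different patterns or rehearse old patterns along with new ones [7], [16].

Wang and Yuwono [19] proposed an operational way to study this conflict. Sequences are taught one at a time. After each one, the old sequences that are no longer recalled are retrained until all are correct. They proved that the procedure terminates for their anticipation model [18]. In simulations with 97 sequences, the retraining per round did not appear to grow with the size of the memory, a property they called *capacity independence*. They also argued that sharing saves storage, that overlap causes interference, and that a good memory should therefore show moderate interference. This argument concerns all memories, and it raises a quantitative question. How much retraining must be paid for a given storage efficiency?

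Existing theory covers isolated points of this tradeoff. Knoblauch *et al.* [8] and Chen *et al.* [4] showed that continual learning needs memory that grows with the number of tasks, and [4] showed that repeated passes over all tasks can reduce it. Neither counts the individual items that must be retrained.

The closest results concern retrieval data structures, which store values without storing their keys. When all keys are given at once, almost no storage is needed beyond the values [6], [14]. When $n$ keys from a polynomial universe arrive one by one and no interference is allowed, short values require $\Theta(\log\log n)$ extra bits per key [5], [13]. Kuszmaul *et al.* [9] determined this overhead for all value lengths. For the related problem of adaptive filters, Bender *et al.* [3] removed a similar overhead by occasionally rereading an old key. To our knowledge, no earlier result gives the least storage as a function of the amount of interference.

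In this paper we determine that function for two kinds of data. Table I summarizes the results. They assume infinitely long random cues and exact recall. Costs are expected averages over the rounds, storage is measured between rounds, and computation within a round is unrestricted.

TABLE I
LEAST EXCESS STORAGE WITHOUT REHEARSAL, FOR LARGE $n$

| | Little retraining | Much retraining |
|---|---|---|
| Unrelated continuations, per sequence | $(1+o(1))\ln\ln(1/R)$ | $\Omega(1/R)$, $O((\ln R)/R)$ |
| Shared continuation with rare exceptions, per exception | $(1+o(1))\ln(1/r)$ | $\Omega(1/\sqrt r)$, $O(\sqrt{(\ln r)/r})$ |

Thus capacity-independent learning is possible arbitrarily close to the information limit, but only with increasing interference. The retraining needed is nearly linear in the reciprocal of the excess for unrelated sequences, and nearly quadratic for overlapping ones. For unrelated sequences we also show that rehearsal on a data-independent schedule cannot replace interference at a capacity-independent cost. We have not closed the logarithmic gaps in the last column.

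Section II defines the model and proves two basic inequalities. Sections III and IV treat unrelated and overlapping sequences. Section V discusses the results, and the Appendix describes the learners that attain the upper bounds.

## II. A General Model of Sequential Memory

### A. Terminology

A *sequence* is a pair $z=(x,y)$. The *cue* $x$ is an infinite binary string. It may be thought of as the history that triggers recall, read backward in time, so that a prefix of length $d$ is a context of degree $d$ in the sense of [19]. The *continuation* $y$, from a countable set $\mathcal Y$, is what must be produced.

The training sequences $z_1,\dots,z_n$ are independent. Each cue has the uniform distribution $\mu$. Each continuation is independent of its cue and has a distribution $\nu$ with entropy $H_0$.

Information is measured in nats. We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a,b)$ for that between Bernoulli distributions with means $a$ and $b$. The letters $c$ and $C$ denote positive absolute constants whose values may vary. All maps are measurable.

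### B. Sequential Learning Procedure

A learner may have random *wiring* $\omega$, independent of the data. After round $t$ it keeps a *state* $M_t$ from a countable set. The triple $(t,\omega,M_t)$ determines a *recall function* $h_t$ from cues to $\mathcal Y$.

In round $t$ the learner starts from $(t,\omega,M_{t-1})$ and is shown $z_t$. It may also be shown a set of earlier sequences whose indices depend only on $t$ and $\omega$. Each such presentation is a *rehearsal*.

The learner then performs *checks*. A check names an index $i<t$ and a tentative recall function $g$, which may be blank on some cues. If $g(x_i)=y_i$, the learner is told only that the check was passed. Otherwise the check fails and $z_i$ is presented again. Each such presentation is a *retraining*.

The round must end, almost surely, with a state $M_t$ such that $h_t(x_t)=y_t$ and $h_t$ has passed a check on every $i<t$. The retraining cycles of [19] are a special case, and a cycle of checks resembles an equivalence query [2].

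A learner has *retraining rate* $R$ and *rehearsal rate* $P$ if the expected total numbers of retrainings and rehearsals are at most $Rn$ and $Pn$. Its *excess* is

$$\varepsilon=\frac1n\max_{t\le n}D_t,\qquad D_t=H(M_t\mid\omega)-tH_0 .$$

Entropy is, within one bit, the least expected description length of the state. It is also at most the logarithm of the number of states. We write $\varepsilon^*(n,R,P)$ for the infimum of the excess over all learners with the given rates.

### C. Two Basic Inequalities

The first inequality says that the future answers of an efficient memory cannot be predicted from its past, even on cues it has never seen.

*Lemma 1:* For $t<t'$, let $\pi(x,y)=\Pr[h_{t'}(x)=y\mid\omega,z_{\le t}]$. Then

$$(t'-t)\,\mathbb E\int \mathrm{KL}\big(\nu\,\|\,\pi(x,\cdot)\big)\,d\mu(x)\le D_{t'} .$$

*Proof:* The state, wiring, and cues determine the continuations, so $I(M_{t'};z_{\le t}\mid\omega)\ge tH_0$. By the chain rule and independence,

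$$H(M_{t'}\mid\omega)\ge tH_0+\sum_{s=t+1}^{t'}I(M_{t'};z_s\mid\omega,z_{\le t}).$$

Conditioning on $z_s=(x,y)$ confines $M_{t'}$ to an event whose probability was $\pi(x,y)$. Each term of the sum is therefore at least

$$\mathbb E\int\sum_y\nu(y)\ln\frac1{\pi(x,y)}\,d\mu=H_0+\mathbb E\int\mathrm{KL}\big(\nu\,\|\,\pi(x,\cdot)\big)\,d\mu .$$

Q.E.D.

The second inequality says that an efficient memory knows too little about its old cues to avoid them. Let $\mathcal C$ be side information that determines an index set $\Lambda\subseteq\{1,\dots,n\}$. Suppose that, given $\mathcal C$, the cues $X=(x_i)_{i\in\Lambda}$ are independent with distribution $\mu$. Let $\sigma$ be a discrete random variable. Let $U$ be a set, determined by $(\sigma,\mathcal C)$, that almost surely contains all these cues. Put

$$\Delta=I(\sigma;X\mid\mathcal C)-\mathbb E\big[|\Lambda|(1-\mu(U))\big].$$

A *checking process* repeatedly names an index $i\in\Lambda$ that has not yet failed and a set $V$ of cues. Both are determined by $\sigma$, $\mathcal C$, and the earlier outcomes. If $x_i\in V$, the index fails and $x_i$ is revealed. Otherwise $V$ is removed from the *remaining set* $U_i$, which initially equals $U$. We assume that the process ends almost surely. An index that never fails is a *survivor*.

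*Lemma 2:* Let $F$ be the number of failures in a checking process.

(a) If $\mu(U)=1$, then

$$\mathbb E\sum_{\text{survivors}}\ln\frac{1+1/\mu(U_i)}2\le\Delta+\mathbb EF .$$

(b) Select some of the checks, each before its outcome is known, and let $F'$ of them fail. With $U_i$ taken just before each check, put

$$G=\sum_{\text{selected checks}}\big[\mathbf 1_{\text{fail}}\,\mu(U_i)-\mu(U_i\cap V)\big].$$

Then $|\mathbb EG|\le2\Delta/\lambda+2\lambda\,\mathbb EF'$ for $0<\lambda\le1/2$.

(c) We have

$$\mathbb E\sum_{\text{survivors}}\mu(U_i)\ge\mathbb E[|\Lambda|\mu(U)]-3\,\mathbb EF-4\Delta .$$

*Proof:* Let $\mathbb P$ be the true law. Under a second law $\mathbb Q$, keep the distribution of $(\sigma,\mathcal C)$, and draw the cues independently from $\mu$ conditioned on $U$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(\sigma;X\mid\mathcal C)-\mathbb E\big[|\Lambda|\ln(1/\mu(U))\big]\le\Delta .$$

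We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\ln W\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}W$, as is done in adaptive data analysis [17]. It gives

$$\mathbb E_{\mathbb P}\ln W\le\Delta \tag{1}$$

whenever $W$ is the limit of a nonnegative $\mathbb Q$-supermartingale that starts at one. This does not require the process to end under $\mathbb Q$. Under $\mathbb Q$, given the history, the unrevealed cues are independent and uniform on their remaining sets.

For (a), assign the factor $(1+1/\mu(U_i))/2$ to an index that has not failed, and $1/2$ to one that has. A check is passed with $\mathbb Q$-probability $\mu(U_i\setminus V)/\mu(U_i)$. The product of the factors is therefore a supermartingale, and (1) gives the claim.

For (b), each term of $G$ lies in $[-1,1]$. Under $\mathbb Q$ it has conditional mean zero and conditional variance at most $\mu(U_i\cap V)$. Let $Y$ be the sum of $\mu(U_i\cap V)$ over the selected checks. Both $|G|$ and $Y$ are at most $n$, and $Y\le F'-G$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (1) applies to $\exp(\pm\lambda G-\lambda^2Y)$. Hence

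$$\lambda|\mathbb EG|\le\Delta+\lambda^2(\mathbb EF'+|\mathbb EG|),$$

which gives (b).

For (c), select all checks. The survivors lose total measure at most $Y\le F-G$. Thus their remaining sets have total measure at least $|\Lambda|\mu(U)-2F+G$. Now use (b) with $\lambda=1/2$. Q.E.D.

## III. Incremental Learning of Unrelated Sequences

In this section $\nu$ is uniform on $q\ge2$ continuations. No constant depends on $q$.

We first examine a *window* of consecutive rounds by running many independent futures from one state. Comparing possible futures is a familiar device in lower bounds for data structures [11], [13]. Here the futures may also obtain old cues by retraining, and Lemma 2 controls what they gain.

*Lemma 3:* Let $J\ge256$ be an integer, and let $0<\delta\le1/8$. Of the first $t$ sequences, let $F$ be retrained and $B$ be rehearsed in rounds $t+1,\dots,t+k$. If $J\,\mathbb EF+\mathbb EB\le\delta^2t$, then

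$$\frac\delta3\exp\Big(-\frac{D_t}{(1-3\delta)t}\Big)\le e^{-\sqrt J}+\frac{8D_{t+k}}{k\ln J}. \tag{2}$$

*Proof:* Call the right side $\Phi$. Run the window $J$ times from $M_t$, with the same wiring and old sequences but with independent new sequences. Let $\phi$ be the measure of the set on which all $J$ final recall functions agree with $h_t$. Put

$$\pi(x)=\Pr[h_{t+k}(x)\ne h_t(x)\mid\omega,z_{\le t}],$$

so that $\mathbb E\phi=\mathbb E\int(1-\pi)^Jd\mu$.

Where $\pi>J^{-1/2}$, the integrand is at most $e^{-\sqrt J}$. Where $\pi\le J^{-1/2}$, the divergence in Lemma 1 is at least

$$\mathrm{kl}(1-1/q,\pi)\ge\mathrm{kl}(1/2,\pi)\ge\tfrac12\ln\frac1{4\pi}\ge\tfrac18\ln J .$$

The latter set thus has expected measure at most $8D_{t+k}/(k\ln J)$. Hence $\mathbb E\phi\le\Phi$.

Let $\Lambda$ consist of the indices up to $t$ that are not rehearsed in the window. This set is the same in all runs. Let $\mathcal C$ consist of $\omega$, the other old cues, and the new sequences of all runs. Take $\sigma=M_t$, and let $U$ be the set of all cues. Then

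$$\Delta\le I(M_t;x_{\le t}\mid\omega)\le D_t,$$

because $H(M_t\mid x_{\le t},\omega)\ge tH_0$.

Since $y_i=h_t(x_i)$, a check of $g$ on $i\in\Lambda$ asks whether $x_i\in\{g\ne h_t\}$. Checks on other indices, and on indices that have already failed, can be computed from known quantities. The $J$ runs, performed in succession, therefore form one checking process.

The expected number of indices up to $t$ that are not survivors is at most $\delta^2t$. By Markov's inequality, with probability at least $1-2\delta$ there are at least $(1-\delta)t$ survivors and $\phi\le\Phi/\delta$. Every survivor has passed all $J$ final recall functions, so $\mu(U_i)\le\phi$. The terms in Lemma 2(a) are nonnegative, and hence

$$(1-3\delta)\,t\ln\frac\delta{2\Phi}\le D_t+\delta^2t .$$

Since $\delta^2/(1-3\delta)\le1/40$, this implies (2). Q.E.D.

We can now relate the three resources.

*Theorem 1:* Let the continuations be uniform on $q\ge2$ values. For $R>0$ and $P\ge0$, put

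$$T=1+R+P,\qquad L=\ln\frac{2T}R,\qquad L'=\ln\frac{2T}{\min(R,1)} .$$

If $T\le cn$, then

$$c\ln\Big(1+\frac LT\Big)\le\varepsilon^*(n,R,P)\le C\ln\Big(1+\frac{L'}T\Big). \tag{3}$$

Moreover, $\varepsilon^*(n,R,0)=(1+o(1))\ln\ln(1/R)$ as $R\to0$ and $n\to\infty$.

*Proof:* The upper bounds are proven in parts A and B of the Appendix. For the lower bounds, consider a learner with excess $\varepsilon$, fix $0<\delta\le1/8$, and suppose that $T\le\delta^3n/601$. Set

$$J=\lceil256T/R\rceil,\qquad w=\lceil600T/\delta^2\rceil,\qquad k=\lfloor\delta n/w\rfloor .$$

Then $k\ge\delta^3n/(1202T)$ and $\ln J\ge L$.

Divide the last $wk$ rounds into $w$ windows of length $k$. Each starts at some $t\ge(1-\delta)n$. The sum of $J\,\mathbb EF+\mathbb EB$ over the windows is at most $(JR+P)n\le258Tn$. Some window therefore satisfies the hypothesis of Lemma 3, and

$$\frac\delta3e^{-\varepsilon/(1-4\delta)}\le e^{-\sqrt J}+\frac{10^4\,\varepsilon T}{\delta^3L}. \tag{4}$$

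One of the two terms on the right is at least half of the left side.

Take $\delta=1/8$. If it is the first term, then $2\varepsilon\ge\sqrt J-\ln48$, so $\varepsilon\ge\sqrt J/4\ge L/4$. If it is the second, then $e^{3\varepsilon}-1\ge\varepsilon e^{2\varepsilon}\ge cL/T$. Either case gives the lower bound in (3).

Finally, let $P=0$ and $R\to0$ with $\delta$ fixed. In the first case $\varepsilon$ is at least of order $\sqrt J$. In the second, $\varepsilon e^{\varepsilon/(1-4\delta)}\ge c\delta^4L$. Both give $\varepsilon\ge(1-4\delta-o(1))\ln L$, and $\delta$ is arbitrary. Q.E.D.

*Remark 1:* The two sides of (3) agree within a constant factor whenever $R\le\sqrt T$, which includes all $R\le1$. For $P=0$ and $1\le R\le cn$, they read

$$c/R\le\varepsilon^*\le C\ln(2R)/R .$$

Any fixed positive excess is thus compatible with capacity independence. On the other hand, a learner without rehearsal that wastes only $O(1)$ nats in total needs $\Omega(n)$ retrainings per round on average. Perfect storage makes interference catastrophic.

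*Remark 2:* Take $R=1/n$, so that at most one retraining is expected in the whole course of learning. Then, for $P\le cn$,

$$\varepsilon^*=\Theta\Big(\ln\Big(1+\frac{\ln n}{1+P}\Big)\Big).$$

Bounded excess now requires $P=\Omega(\ln n)$, and this order suffices. A memory cannot have bounded excess, a bounded rehearsal rate, and freedom from interference all together.

*Remark 3:* Lemma 3 also applies to a network of fixed size. Suppose that a learner without rehearsal has at most $(qe^{\gamma})^n$ states, where $1/n\le\gamma\le1/(1000\ln q)$. Take $k=\lceil200\gamma n\rceil$, $t=n-k$, $J=256$, and $\delta=1/8$. Then $D_n\le\gamma n$ and $D_t\le\gamma n+k\ln q\le0.3t$. The left side of (2) exceeds $0.02$, while the right side is below $0.01$. Hence $\mathbb EF>t/2^{14}$. Whatever the learning rule, the last $O(\gamma n)$ sequences disturb, in expectation, a constant fraction of everything stored.

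## IV. Incremental Learning of Overlapping Sequences

We now consider the simplest source with extensive overlap. Most sequences are *regular* and share the continuation $0$. With probability $p$ a sequence is an *exception* and has continuation $1$. The entropy is at most $p\ln(e/p)$ per sequence, so for small $p$ an efficient memory cannot spend even one bit on each regular sequence.

We take $P=0$ and measure both costs per exception. Put

$$\eta^*=\varepsilon^*(n,rp,0)/p .$$

*Theorem 2:* Fix $r>0$. Let $p$ be sufficiently small given $r$, and let $n$ be sufficiently large given $r$ and $p$.

(a) If $r\le1$, then $(1-o(1))\ln(1/r)\le\eta^*\le\ln(1/r)+C$, where $o(1)$ refers to $r\to0$.

(b) If $r\ge1$, then

$$\frac1{2500\sqrt r}\le\eta^*\le C\sqrt{\frac{\ln(2r)}r}.$$

The square root has the following origin. With excess $\eta$ per exception, the set of cues answered by $1$ must be substantially renewed every $O(\eta n)$ rounds. Each renewed set must avoid all old regular cues. Unless the search for it causes about $pn/\eta$ failures, those failures carry more statistical evidence about the old cues than the memory can afford.

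*Proof:* The upper bounds are proven in parts C and D of the Appendix. For the lower bounds, fix $\eta>0$. Suppose that learners with retraining rate $rp$ and excess at most $\eta p$ exist along a sequence of parameters with $p\to0$ and $np^4\to\infty$. It suffices to bound such an $\eta$ from below. All estimates are for sufficiently late terms of this sequence.

Write $A_t=\{h_t=1\}$ and $a_t=\mu(A_t)$. We will use the elementary inequalities

$$\mathrm{kl}(p,\pi)\ge p\ln(p/\pi)-p+\pi\ge\pi/2-p . \tag{5}$$

*Step 1: Information about regular cues.* Fix $t\le t'\le n$. Let $\Lambda$ be the set of regular indices up to $t$, and let $m=t-|\Lambda|$. Let $\mathcal C$ consist of $\omega$, the continuations $y_{\le t}$, the cues of the $m$ exceptions, and all sequences after time $t$. We claim that

$$H(M_{t'}\mid\mathcal C)\le\mathbb E[|\Lambda|a_{t'}]+2\eta pn,\qquad t\,\mathbb E(a_{t'}-2p)_+\le3\eta pn . \tag{6}$$

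Write $a=a_{t'}$ and $\alpha=\mathbb E(a-2p)_+$. Given $(\omega,y_{\le t})$, the exceptional cues are independent of the later sequences. The state $M_{t'}$ confines the former to $A_{t'}$, so it carries at least $\mathbb E[m\ln(1/a)]$ nats about them. It carries at least $(t'-t)H_0$ nats about the latter. Thus

$$H(M_{t'}\mid\mathcal C)\le tH_0+\eta pn-\mathbb E[m\ln(1/a)].$$

The inequality $\ln u\le u-1-(u-2)_+/2$, at $u=a/p$, gives

$$\ln(1/a)\ge\ln(e/p)-\frac{a-(a-2p)_+/2}p .$$

Since $H_0\le p\ln(e/p)$ and $\mathbb E|m-pt|\le\sqrt n$, it follows that

$$H(M_{t'}\mid\mathcal C)\le\eta pn+t\,\mathbb Ea-t\alpha/2+\sqrt n/p .$$

Also, $t\,\mathbb Ea-\mathbb E[|\Lambda|a]=\mathbb E[ma]\le pt(2p+\alpha)+\sqrt n$. Finally, $M_{t'}$ excludes the regular cues from $A_{t'}$, so $H(M_{t'}\mid\mathcal C)\ge\mathbb E[|\Lambda|a]$. Together these give

$$0\le H(M_{t'}\mid\mathcal C)-\mathbb E[|\Lambda|a]\le\eta pn-(\tfrac12-p)t\alpha+o(pn),$$

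which proves (6).

The checks made after round $t$ on indices in $\Lambda$, each followed up to its first failure, form a checking process with $V=\{g\ne0\}$. We may take $\sigma=M_t$ and $U=A_t^c$. By (6), this choice has $\Delta\le2\eta pn$. If $t$ is a fixed fraction of $n$, then also $\mathbb Ea_t=O(p)$.

*Step 2: Lower bound in (a).* Fix $0<\delta<1/9$, and let $t=\lceil\delta n\rceil$ and $J=\lfloor\delta^2/(rp)\rfloor$. Run $J$ independent futures from round $t$ to round $n$. Including them in $\mathcal C$ does not change $\Delta$. The expected number of failures is at most $Jrpn\le\delta t$.

Let $\phi$ be the measure of the set on which all $J$ final recall functions are zero. Every survivor has $\mu(U_i)\le\phi$, so Lemma 2(c) gives $\mathbb E\phi\ge1-4\delta$.

With $\pi(x)=\Pr[x\in A_n\mid\omega,z_{\le t}]$, we have $\mathbb E\phi=\mathbb E\int(1-\pi)^Jd\mu$. Therefore

$$\mathbb E\mu\{\pi>1/J\}\le\frac{4\delta}{1-1/e}\le7\delta .$$

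Outside this set, (5) gives $\mathrm{kl}(p,\pi)\ge p\ln(\delta^2/(3r))$. Lemma 1 now yields

$$\eta\ge(1-9\delta)\ln\frac{\delta^2}{3r}.$$

Letting $\delta$ tend to zero slowly with $r$ proves (a).

*Step 3: Two descriptions of one process.* For (b), suppose that $\eta=1/(2500\sqrt r)$. Put $t=\lfloor n/2\rfloor$ and $k=\lceil60\eta n\rceil$. The last $n/4$ rounds contain at least $n/(8k)$ disjoint windows of length $k$. Choose one, ending at $t'$, with at most $8krp$ expected retrainings. Select the checks in this window. The number $F'$ of selected failures satisfies

$$\mathbb EF'\le500\,\eta rpn . \tag{7}$$

Let $\pi(x)=\Pr[x\in A_{t'}\mid\omega,z_{\le t}]$. Since $t'-t\ge n/4$, Lemma 1 gives $\mathbb E\int\mathrm{kl}(p,\pi)\,d\mu\le4\eta p$. By (5),

$$\mathbb E\mu(A_t\cap A_{t'})=\mathbb E\int_{A_t}\pi\,d\mu\le8\eta p+2p\,\mathbb Ea_t\le9\eta p . \tag{8}$$

We apply Lemma 2(b) twice to the same checks. The first application uses $\sigma=M_t$ and $U=A_t^c$. Denote its remaining sets by $U_i$ and its statistic by $G$.

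The second uses $\sigma=(M_t,M_{t'})$ and $U=(A_t\cup A_{t'})^c$. The checks are still generated by running the learner from $M_t$. The remaining sets are now $U_i\setminus A_{t'}$, and we denote the statistic by $G^*$. By (6) and (8), the value of $\Delta$ is at most

$$H(M_t\mid\mathcal C)+H(M_{t'}\mid\mathcal C)-\mathbb E[|\Lambda|\mu(A_t\cup A_{t'})]\le4\eta pn+9\eta pt\le10\eta pn .$$

Taking $\lambda=1/(10\sqrt r)$ and using (7), we obtain

$$\mathbb E(G^*-G)\le\frac{24\eta pn}\lambda+4\lambda\,\mathbb EF'\le440\,\eta\sqrt r\,pn=0.176\,pn . \tag{9}$$

*Step 4: The two statistics must differ.* By definition,

$$G^*-G=\sum_{\text{selected checks}}\big[\mu(U_i\cap V\cap A_{t'})-\mathbf 1_{\text{fail}}\,\mu(U_i\cap A_{t'})\big].$$

Let $\Lambda^\circ$ be the set of indices that have not failed when the window begins, and let $U_i^\circ$ be their remaining sets at that time.

An index that survives the window passes a check with $V=A_{t'}$ in round $t'$. Its total contribution is therefore exactly $\mu(U_i^\circ\cap A_{t'})$. An index that fails in the window contributes at least $-a_{t'}$. Hence

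$$G^*-G\ge\sum_{i\in\Lambda^\circ}\mu(U_i^\circ\cap A_{t'})-2F'a_{t'} . \tag{10}$$

Since $F'\le t$, (6) and (7) give $\mathbb E[F'a_{t'}]\le2p\,\mathbb EF'+3\eta pn\le4\eta pn$.

Let $\pi'(x)=\Pr[x\in A_{t'}\mid\omega,z_{\le t'-k}]$. Lemma 1 gives $\mathbb E\int\mathrm{kl}(p,\pi')\,d\mu\le p/60$. Where $\pi'\le p/2$, (5) gives $\mathrm{kl}(p,\pi')\ge p(\ln2-\frac12)\ge p/6$. Thus $\mathbb E\mu\{\pi'\le p/2\}\le1/10$.

Apply Lemma 2(c) to the first description, stopped just before the window. At most $rpn=o(n)$ failures are expected, so

$$\mathbb E\sum_{i\in\Lambda^\circ}\mu(U_i^\circ)\ge t-o(n).$$

Both $\Lambda^\circ$ and the sets $U_i^\circ$ are determined by $(\omega,z_{\le t'-k})$. Consequently,

$$\mathbb E\sum_{i\in\Lambda^\circ}\mu(U_i^\circ\cap A_{t'})=\mathbb E\sum_{i\in\Lambda^\circ}\int_{U_i^\circ}\pi'\,d\mu\ge\frac p2\Big(\frac{9t}{10}-o(n)\Big)\ge\frac{pn}5 .$$

By (10), $\mathbb E(G^*-G)\ge(1/5-8\eta)pn>0.19\,pn$. This contradicts (9). Q.E.D.

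*Remark 4:* Overlap changes both ends of the tradeoff. For unrelated sequences, the attainable retraining rate falls doubly exponentially as storage is added. Here it falls only exponentially. At the other end, a small excess $\varepsilon$ costs between $c/\varepsilon$ and $C\varepsilon^{-1}\ln(1/\varepsilon)$ retrainings per unrelated sequence. A small excess $\eta$ costs between $c/\eta^2$ and $C\eta^{-2}\ln(1/\eta)$ retrainings per exception.

## V. Discussion

For the two sources considered, the theorems confirm the view of Wang and Yuwono that moderate interference belongs to a good sequential memory. The reason does not depend on an architecture. An efficient memory must keep changing its answers on cues it has not seen (Lemma 1), and it cannot tell those cues from the ones it has stored (Lemma 2).

The results also separate two ways of revisiting the past. A failed check identifies an old sequence that matters to the present change, whereas scheduled rehearsal does not. For unrelated sequences, bounded excess costs a constant number of presentations per round in the first case and order $\ln n$ in the second. This lends some theoretical support to replay methods that favor the most interfered examples [1]. As in [19], however, we count presentations, and a passed check is free.

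The assumption of long random cues is essential to the lower bounds. If the identifiers were simply $1,\dots,n$, a compressed table would have neither interference nor appreciable excess. Our theorems therefore concern the sequential procedure, and make no claim about the simulations in [19]. They also do not supersede the finite-universe bounds in [9]. The learners in the Appendix show what is possible in principle, and their searches may take exponential time.

Three questions remain open. The first is whether the logarithmic factors in Table I are necessary. In our learners they come from information about how many sequences fall in each module. The second is how the quadratic law passes into the linear one as $p$ grows. The third is whether Remark 2 survives when the rehearsal schedule may depend on the data.

## Appendix

We describe four learners. All are deterministic and perform checks only in complete cycles. Their ingredients are known: searching for a random function that fits a small group of keys is standard in hashing, prefixes extended after a collision are used in [3] and resemble the context expansion of [18], and the two-stage representation in part D follows filter cascades such as [10].

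To *open* a set of cues is to run a cycle with a function that is blank on that set and equals $h_{t-1}$ elsewhere. This presents exactly the stored sequences in the set. Every round closes with a cycle of the new recall function, which finds no error.

The first digits of a cue serve as an address. The remaining digits are split into independent *features* $u_s(x)$, $v_s(x)$, and $g_s(x)$ for $s=1,2,\dots$. The first two are uniform on $[0,1]$, and the third has distribution $\nu$. We use three elementary facts.

1) A geometric variable with success probability $\beta$ has entropy at most $\ln(1/\beta)+1$.
2) A nonnegative integer variable with mean $\beta$ has entropy at most $\ln(1+\beta)+\beta\ln(1+1/\beta)$.
3) Call the shortest prefix of length at least $d$ that separates a cue from all other stored cues its *$d$-context*. If $2^d\ge n$, its expected length is at most $d+2$, because the length exceeds $j\ge d$ with probability at most $n2^{-j}$.

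### A. Unrelated Sequences with $R>1+P$

Divide the cues into $2^d$ modules by their first $d=\lceil\log_2(n/R)\rceil$ digits. For each module, store the least $s$ such that $g_s$ recalls all its sequences. In each round, open the module of the new cue and recompute $s$. At most $R$ retrainings are expected.

Given that a module holds $j$ sequences, $s$ is geometric with success probability $q^{-j}$. By facts 1) and 2), its entropy is at most $\mathbb Ej\cdot\ln q+\ln(1+R)+2$. There are at most $2n/R$ modules. Hence $\varepsilon=O(\ln(2R)/R)$, which gives (3) because $R\le T\le2R$.

### B. Unrelated Sequences with $R\le1+P$

If $P\ge1$, put $k=\lceil n/P\rceil$ and $\theta=\min(1,T/L')$. In every $k$th round, rehearse all earlier sequences. Replace the whole state by the least $s$ such that $u_s(x_i)\le\theta$ and $g_s(x_i)=y_i$ for every sequence seen so far. Put $Z=\{u_s\le\theta\}$. These *consolidations* use at most $Pn$ rehearsals.

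If $P<1$, put $k=n$ and never consolidate. In both cases $n/T\le k\le8n/T$. The set $Z$ is empty until the first consolidation. A sequence is *recent* if it has not been consolidated.

Put $\rho=\min(R,1)$ and

$$d_0=\lceil\log_2(2kL')\rceil,\qquad d_1=d_0+\lceil\log_2(2T/\rho)\rceil .$$

Prefixes of these lengths define *coarse* and *fine* cells. Note that $n2^{-d_1}\le\rho/(4L')\le R$.

Each recent sequence has one *detector*, consisting of a prefix and a continuation. It has a coarse detector, with its first $d_0$ digits, if three conditions hold: its cue is outside $Z$, it is the first recent sequence in its coarse cell, and no other stored sequence is in its fine cell. Otherwise it has a fine detector, with its $d_1$-context.

Recall uses a matching fine detector if there is one. Failing that, it uses $g_s$ inside $Z$ and a matching coarse detector outside $Z$. In any remaining case it gives a fixed continuation. A fine detector matches no stored cue but its own, so recall is correct.

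In a round without consolidation, open the fine cell of the new cue. At most $R$ retrainings are expected. Only the detectors of sequences in this cell can change, and all those sequences are now known. A recent one that had no fine detector owns the coarse detector, which is removed. The existing detectors also show whether the coarse cell contains an earlier recent sequence. The state can therefore be updated.

To describe the state, give $s$, the number of detectors in each coarse cell, and each detector's continuation and digits beyond $d_0$, the latter in a self-delimiting code. The index $s$ and the continuations cost at most $t\ln q+n\ln(1/\theta)+1$. The counts cost at most

$$\ln\binom{2^{d_0}+k}k\le k\ln(1+4L')+k .$$

A recent sequence has a fine detector with probability at most $\theta+1/L'$, and $d_1-d_0=O(L')$. By fact 3), the extra digits cost $O(k+k\theta L')$ in expectation. Thus

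$$\varepsilon\le\ln\frac1\theta+\frac kn\big[\ln(1+4L')+O(1+\theta L')\big],$$

where the terms involving $\theta$ are absent if $P<1$.

We have $\theta L'/T=\min(1,L'/T)$ and $L'\ge\ln2$. Concavity gives $\ln(1+L')/T\le\ln(1+L'/T)$. Every term is therefore $O(\ln(1+L'/T))$, proving (3). For $P=0$ the bound is $\ln L'+O(1)$, which gives the last assertion of Theorem 1.

### C. Overlapping Sequences with $r\le1$

Put $d=\lceil\log_2(3n/r)\rceil$, and store the $d$-context of every exception. Recall $1$ exactly when a stored context matches. Cells are defined by the first $d$ digits. Open the cell of the new cue if the new sequence is an exception or the cell already contains one, and recompute its contexts.

The first case contributes at most $pr/3$ expected retrainings per round. In the second, the cost is at most the number of old exceptions in the cell times the number of old sequences in it. Its expectation is at most $(pr/3)(1+r/3)$. The total is at most $pr$.

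By fact 2), the numbers of exceptions in the cells have total entropy at most

$$pt\ln\Big(e+\frac{e2^d}{pt}\Big)\le pt\ln\frac{7en}{rpt}\le tH_0+pn\big(\ln(1/r)+C\big).$$

By fact 3), the remaining digits cost $O(pn)$. This proves the upper bound in Theorem 2(a).

### D. Overlapping Sequences with $r\ge1$

For $r<9$, use part C with rate parameter one. Otherwise put $K=\sqrt{r/\ln r}\ge2$ and $b=\frac14\sqrt{r\ln r}$, and assume $Kp\le1$. Use $2^d$ modules, where $pn/b\le2^d<2pn/b$.

Each module stores two indices. The first is the least $s$ such that $u_s(x)\le Kp$ for all its exceptions. Call $\{u_s\le Kp\}$ its *filter*. The second is the least $s'$ such that, among the module's stored cues in the filter, $v_{s'}(x)\le1/K$ holds exactly for the exceptions. Recall $1$ when both inequalities hold. A fresh cue is thus answered by $1$ with probability $p$.

If the new sequence is regular and correctly recalled, nothing changes. Otherwise rebuild its module as follows. A cycle that answers $0$ throughout the module presents its exceptions, and these determine $s$. A second cycle that answers $1$ exactly on the filter presents the regular sequences there, and these determine $s'$. Both cycles use $h_{t-1}$ outside the module.

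The new sequence is an exception with probability $p$. The rebuild then has expected cost at most $(K+1)b$, since the filter depends only on exceptions. If the new sequence is regular, the cost of a rebuild is determined by the old data and the module, and has the same bound. Given these, a rebuild occurs with probability $p$. The retraining rate is therefore at most $2p(K+1)b\le pr$.

Let $m$ be the number of exceptions in a module, and $m'$ the number of its regular sequences in the filter. With $\tau=t2^{-d}$, their means are $p\tau\le b$ and $(1-p)Kp\tau\le Kb$. Given $m$, the index $s$ is geometric with success probability $(Kp)^m$. Given $(m,m')$, the index $s'$ is geometric with success probability $K^{-m}(1-1/K)^{m'}$. Facts 1) and 2) give

$$H(s,s')\le\tau\Big[p\ln\frac1p+\frac{(1-p)pK}{K-1}\Big]+O(\ln(Kb))\le\tau H_0+\frac{\tau p}{K-1}+O(\ln r).$$

Summing over the modules, the excess per exception is at most

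$$\frac1{K-1}+O\Big(\frac{\ln r}b\Big)=O\Big(\sqrt{\frac{\ln r}r}\Big).$$

This proves the upper bound in Theorem 2(b).
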